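# Sparse Preference Learning from Local Comparisons: Lower Bounds and Fast Rates Without Eigenvalue Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao, He and Gastpar (2025) showed that a $k$-sparse reward parameter can be learned from $n$ comparisons at rate $(k/n)\log(d/k)$ by exhaustive search, and nearly as fast by $\ell_1$-regularization under a restricted eigenvalue condition. We study how far these guarantees can be improved when compared alternatives differ in at most $s$ features, as they do for binary features of bounded diameter.

We find the minimax risk of every such design and show that, for fixed $s$, the column norms determine it. We then construct a design with $s=2$ on which every sign-invariant convex penalty, however tuned, has error $\Omega(\min\{d/n,\ k^{1/3}n^{-2/3}\})$. This obstruction is not computational. For every fixed $s$, we give a polynomial-time estimator with error $\tilde O(k^{s-1}/n)$ on all such designs. For $s=2$, a second polynomial-time estimator attains the minimax risk of each design up to a constant.

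## 1 Introduction

### 1.1 Motivation

Human comparisons are expensive, and reward models have many features. Yao et al. (2025) addressed this by assuming that only $k$ of the $d$ features affect the reward. Their $\ell_0$-constrained estimator has error $O((k/n)\log(d/k))$, but it searches over $\binom dk$ supports. Their $\ell_1$-regularized estimator is tractable and has error $O(\sqrt{k\log d/n})$. This improves to $O(k\log d/n)$ under a restricted eigenvalue condition.

That condition is restrictive in their model. The feature space has diameter $L$, so the Gram matrix has trace at most $L^2$. The condition forces every diagonal entry to be at least $1/2$, so as stated it requires $d\le 2L^2$. Rescaling the columns removes this conflict, but it does not help when a few columns nearly cancel. This happens whenever two items are compared with each other far more often than with anything else.

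One of their motivating examples suggests a different structure to exploit. If the features are word indicators and the diameter is $L$, then two alternatives differ in at most $L^2$ coordinates. The *rows* of the design are therefore sparse. The same is true in ranking with one score per item, and in surveys that vary a few attributes per question. We call such comparisons *local*. We ask what their optimal rate is, whether regularization attains it, and whether any efficient method does.

### 1.2 Contribution

- **Minimax risk of each design.** We determine it up to constants for every local design. It depends only on how much each feature varies across the comparisons.
- **Lower bound for regularization.** On one comparison graph, no sign-invariant convex penalty beats $\min\{d/n,k^{1/3}n^{-2/3}\}$. The penalty may be non-separable and tailored to the design, and an oracle may tune it.
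- **Fast rates for all local designs.** A convex program of polynomial size has error $\tilde O(k^{s-1}/n)$. It needs no spectral condition and no randomness in the design or the support.
- **Optimality for $s=2$.** A polynomial-time estimator matches the minimax lower bound with no logarithmic loss.

**Table 1.** Rates for the error $\|\cdot\|_\Sigma^2$, with $s$ fixed. The quantity $\psi(h)\le k\log(ed/k)$ is defined in Section 3.

| Estimator | Designs | Rate | Source |
|---|---|---|---|
| $\ell_1$-regularized | all | $O(\sqrt{k\log d/n})$ | Yao et al. (2025) |
| Minimax | each $s$-local design | $\Theta(\psi(h)/n)$ | Theorem 3.1 |
| Any sign-invariant convex penalty | one 2-local design | $\Omega(\min\{d/n,k^{1/3}n^{-2/3}\})$ | Theorem 3.2 |
| Polynomial time | each $s$-local design | $\tilde O(k^{s-1}/n)$ | Theorem 3.3 |
| Polynomial time | each 2-local design | $O(\psi(h)/n)$ | Theorem 3.4 |

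## 2 Preliminaries

### 2.1 Problem Formulation

We use the sparse random utility model of Yao et al. (2025), with the randomness level absorbed into the parameter. The fixed design $X\in\mathbb R^{n\times d}$ has rows $x_i$, the feature differences of the compared pairs. They satisfy $\|x_i\|\le L$, where $L\ge1$ and $\|\cdot\|$ is the Euclidean norm. We observe independent $Y_i\in\{0,1\}$ with
$$
\mathbb P(Y_i=1)=F(\langle x_i,\theta^*\rangle),\qquad \theta^*\in\Theta_{B,k}=\{\theta:\|\theta\|\le B,\ \|\theta\|_0\le k\},
$$
where $F(t)=1-F(-t)$. The error is $\|\hat\theta-\theta^*\|_\Sigma^2=\|X(\hat\theta-\theta^*)\|^2/n$. We write $\mathcal L$ for the average negative log-likelihood.

A matrix is **$s$-local** if each row has at most $s$ nonzero entries. These may be arbitrary real numbers. Throughout, $s\ge2$.

**Assumption 2.1.** $F$ is continuously differentiable on $[-BL,BL]$, with $0<\gamma\le F'\le\Gamma$ there.

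This assumption is in force throughout, and the Bradley–Terry–Luce and Thurstone–Mosteller models satisfy it. Constants $c,C>0$ depend only on $F,B,L$, and $c_s,C_s$ also on $s$. Running times count real arithmetic operations and evaluations of $F$ and its primitive.

### 2.2 A Surrogate Loss and Leverage Scores

Extend $F$ from $[-BL,BL]$ to a continuous function $\tilde F$ with slope $\gamma$ outside this interval. We use the matching loss of Auer et al. (1995),
$$
\Phi(\mu)=\sum_{i=1}^n\Big(\int_0^{\mu_i}\tilde F(t)\,dt-Y_i\mu_i\Big),\qquad \mu\in\mathbb R^n .
$$
It is $\gamma$-strongly convex and $\Gamma$-smooth. Put $\mu^*=X\theta^*$ and $\varepsilon=Y-F(\mu^*)$. For any $\mu^\circ$,
$$
\nabla\Phi(\mu^\circ)=b-\varepsilon,\qquad\text{where }\|b\|\le\Gamma\|\mu^\circ-\mu^*\|. \tag{1}
$$
Hoeffding's inequality gives
$$
\mathbb P(\langle u,\varepsilon\rangle^2>t)\le2e^{-2t}\qquad\text{whenever }\|u\|\le1. \tag{2}
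$$

Let $Z$ be a matrix with rows $z_i$, and let $P$ be the orthogonal projection onto its column space $\operatorname{col}(Z)$. The *leverage scores* of $Z$ are $P_{ii}=\min\{\|a\|^2:Z^\top a=z_i\}$. For weights $\ell_i\ge0$, write $\ell(E)=\sum_{i\in E}\ell_i$.

Both of our efficient estimators rest on the following observation. One entry of every row can be deleted at the price of a set of outliers of small total weight.

**Lemma 2.2 (Peeling).** Let $Z$ be $s$-local. Suppose that, for every set $U$ of columns, the rows supported in $U$ have total weight at most $\kappa|U|$. In polynomial time one can set one nonzero entry of each nonzero row to zero, so that the resulting matrix $Z'$ satisfies
$$
\ell\big(\operatorname{supp}(Z\theta-Z'\theta)\big)\le s\kappa\|\theta\|_0\qquad\text{for all }\theta.
$$
The leverage scores of $Z$ satisfy the hypothesis with $\kappa=1$.

## 3 Theoretical Foundations of Learning from Local Comparisons

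Let $D_v$ be the squared norm of column $v$ of $X$, ordered so that $D_1\ge\dots\ge D_d$, and assume $D_1\ge1$. For binary features, $D_v$ counts the comparisons in which feature $v$ differs. Define
$$
\psi(m)=\begin{cases}m,&m\le k,\\ k\log(em/k),&m>k,\end{cases}
\qquad h=\max\{m\le d:D_m\ge\psi(m)\}.
$$
Thus $h$ counts the features that vary enough to matter. The function $\psi$ is increasing and concave. All proofs are in Appendix A.

### 3.1 Lower Bounds

**Theorem 3.1 (Minimax risk of a local design).** For every $s$-local $X$,
$$
c_s\frac{\psi(h)}n\le\inf_{\tilde\theta}\sup_{\theta^*\in\Theta_{B,k}}\mathbb E\|\tilde\theta-\theta^*\|_\Sigma^2\le C_s\frac{\psi(h)}n .
$$

On a comparison graph, the degree sequence therefore determines the risk up to constants. Connectivity and expansion play no role.

*Remark.* The lower bound of Yao et al. (2025, Theorem 3.1) assumes a sample size governed by the smallest nonzero eigenvalue of the Gram matrix. Its proof also uses vectors that are sparse in the eigenbasis, and these need not lie in $\Theta_{B,k}$. We do not rely on it.

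Call $R:\mathbb R^d\to\mathbb R$ *sign-invariant* if $R(\theta)$ depends only on $(|\theta_1|,\dots,|\theta_d|)$. Convex examples include weighted $\ell_1$ norms, the elastic net, SLOPE, group norms and the $k$-support norm.

**Theorem 3.2 (Lower bound for regularized estimators).** Let $L=\sqrt2$, and suppose that $\log F$ is concave and twice continuously differentiable on $[-BL,BL]$. There is a constant $C_0$ such that, whenever $k\ge2$, $d\ge C_0k$ and $n\ge C_0k^2$, some 2-local design with binary features has the following property.

For every convex sign-invariant $R$, there is $\theta^*\in\Theta_{B,k}$ such that, with probability at least $1/2$,
$$
\|\hat\theta-\theta^*\|_\Sigma^2\ge c\min\Big\{\frac dn,\ \frac{k^{1/3}}{n^{2/3}}\Big\}
$$
simultaneously for all $\beta\ge0$ and all $\hat\theta\in\arg\min_{\|\theta\|\le B}\{\mathcal L(\theta)+\beta R(\theta)\}$.

For example, take $k=2$ and $n=d^3$. Every such estimator has error $\Omega(d/n)$, the rate obtained by ignoring sparsity. The minimax risk of the same design is $O(\log d/n)$.

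### 3.2 Upper Bounds

#### 3.2.1 A Convex Estimator for Every Local Design

We avoid Theorem 3.2 by penalizing the vector of reward differences. The penalty is built recursively. Each step separates the rows on which regression is stable under the current outliers, and then applies Lemma 2.2 to both parts to lower their locality by one.

**Theorem 3.3 (Fast rate without eigenvalue conditions).** Let $X$ be $s$-local, let $\delta\in(0,1)$, and put $\Lambda=\log(4esn^3L^2)$. In polynomial time one can construct a convex program with $O(sn)$ variables whose solution gives an estimator $\hat\theta$ with the following guarantee. For every $\theta^*\in\Theta_{B,k}$, with probability at least $1-\delta$,
$$
\|\hat\theta-\theta^*\|_\Sigma^2\le C\,\frac{(74\,sk\Lambda)^{s-1}\log(2sn/\delta)}{n}.
$$
It suffices to solve the program to additive error $1$.

The bound does not involve $d$, and the degree of the polynomial running time does not depend on $k$ or $s$. For fixed $s$, the bound improves on the slow rate once $n$ exceeds $k^{2s-3}$ by a polylogarithmic factor.

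#### 3.2.2 A Minimax Estimator for 2-Local Designs

Let $Z$ consist of the first $h$ columns of $X$, with projection $P$ and leverage scores $\ell$. Lemma 2.2 gives a 1-local matrix $Z'$, whose columns have disjoint supports $R_1,\dots,R_h$. Define
$$
\pi(\mu)=\min_{a\in\mathbb R^h}\big\{\|a\|_0+\ell(\operatorname{supp}(\mu-Z'a))\big\},\qquad f(\mu)=\Phi(P\mu)+\tfrac\gamma2\|\mu-P\mu\|^2 .
$$
Put $\tau=\log(eh/\min\{k,h\})$ and $\lambda=60\Gamma\tau/\gamma^2$, and let
$$
q_\mu(\nu)=\langle\nabla f(\mu),\nu-\mu\rangle+\tfrac\Gamma2\|\nu-\mu\|^2+\lambda\pi(\nu).
$$
Start at $\mu=0$. While $\min_\nu q_\mu(\nu)<\lambda\pi(\mu)-1$, replace $\mu$ by a minimizer of $q_\mu$. From the final iterate $\hat\mu$, return $\hat\theta=X^+\hat\mu$, where $X^+$ is the pseudoinverse.

**Theorem 3.4 (Minimax rate in polynomial time).** For every 2-local $X$, this procedure runs in polynomial time, and
$$
\sup_{\theta^*\in\Theta_{B,k}}\mathbb E\|\hat\theta-\theta^*\|_\Sigma^2\le C\frac{\psi(h)}n\le C\frac{k\log(ed/k)}n .
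$$

By Theorem 3.1, no estimator improves on the first bound by more than a constant factor, on any 2-local design.

## 4 Related Works

Shah et al. (2016) studied minimax estimation of dense scores on comparison graphs. Yao et al. (2025) introduced the sparse model used here. Fan et al. (2024) analyzed sparse intrinsic scores on Erdős–Rényi graphs. Liu et al. (2026) treated sparse covariate effects in ranking under spectral and incoherence conditions.

Foygel and Srebro (2011) and Dalalyan et al. (2017) exhibited slow rates for the Lasso. The closest predecessor of Theorem 3.2 is due to Zhang et al. (2017), who treated coordinate-separable penalties in Gaussian regression with normalized columns. We borrow their blocks of two nearly dependent columns. Our averaging argument dispenses with separability and works with bounded rows and binary responses.

For unrestricted designs, there is evidence that no efficient estimator attains the optimal sparse rate (Zhang et al., 2014; Buhai et al., 2024; Kelner et al., 2024). Known tractable ill-conditioned cases include Gaussian designs with dependency graphs of small treewidth, few outlying eigenvalues, or few latent variables (Kelner et al., 2021, 2023, 2024). Arbitrary designs are tractable when the support is random (Chandrasekaran et al., 2025). Local designs with worst-case supports need not fall into any of these cases. Like Kelner et al. (2023), we adapt the features to the design before regularizing.

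Several of our tools have close precedents. Removing or downweighting rows of high leverage appears in Dunagan and Vempala (2004) and Cohen et al. (2015). The determinant potential that controls this process is used in online row sampling (Cohen et al., 2016). Absorbing outliers with a second $\ell_1$ penalty is standard in robust regression (Dalalyan and Thompson, 2019). Our treatment of approximate fixed points follows the idea behind relaxed hard thresholding (Jain et al., 2014).

## 5 Conclusion and Future Work

For local comparisons, the restricted eigenvalue condition can be removed from the fast rate of sparse preference learning, but no sign-invariant convex penalty achieves this. When $s=2$, the minimax risk of every design is attainable in polynomial time. When $s\ge3$, our efficient bound exceeds the worst-case minimax rate by $k^{s-2}$ and logarithmic factors, and we do not know whether any such loss is necessary. Our efficient estimators may also return dense vectors, so they do not perform feature selection.

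## A Proofs

We use two facts repeatedly. First, $XX^+$ is the projection onto $\operatorname{col}(X)$. So $\hat\theta=X^+\hat\mu$ satisfies $\|X\hat\theta-\mu^*\|\le\|\hat\mu-\mu^*\|$, and it suffices to estimate $\mu^*$.

Second, Cauchy–Schwarz in each row gives
$$
\|X\theta\|^2\le s\sum_vD_v\theta_v^2. \tag{3}
$$
Let $\theta^\circ$ agree with $\theta^*$ on $[h]$ and vanish elsewhere. If $h<d$, then $D_{h+1}<\psi(h+1)\le2\psi(h)$. Hence in all cases
$$
\|X\theta^\circ-\mu^*\|^2\le2sB^2\psi(h). \tag{4}
$$

### A.1 Proof of Theorem 3.1

We need two standard results.

**Lemma A.1** (Rigollet and Hütter, 2023, Lemma 4.14). If $1\le k'\le m/8$, there are $M$ vectors in $\{0,1\}^m$, each with $k'$ ones, with pairwise Hamming distances at least $k'/2$ and $\log M\ge\frac{k'}8\log(1+\frac m{2k'})$.

**Lemma A.2** (Tsybakov, 2009, Theorem 2.5 with $\alpha=1/16$). Let $\theta_0,\dots,\theta_M$, with $M\ge2$, have pairwise distances at least $2r$ in a semi-metric. Suppose that $\mathrm{KL}(\mathbb P_{\theta_j}\|\mathbb P_{\theta_0})\le\frac1{16}\log M$ for all $j$. Then every estimator errs by at least $r$ with probability at least $1/4$ under some $\theta_j$.

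*Lower bound.* Select each $v\in[h]$ independently with probability $1/(4s)$. Call a selected $v$ *good* if at least half of $D_v$ comes from rows containing no other selected feature. By Markov's inequality, a selected feature is good with probability at least $1/2$. So some outcome has a set $J$ of $m\ge h/(8s)$ good features. For $\theta$ supported in $J$,
$$
\|X\theta\|^2\ge\tfrac12\sum_vD_v\theta_v^2. \tag{5}
$$

If $m\ge8$, take $\mathcal W\subset\mathbb R^J$ from Lemma A.1 with $k'=\min\{k,\lfloor m/8\rfloor\}$. Otherwise take $k'=1$ and $\mathcal W=\{\pm e_v\}$ for one $v\in J$. In both cases $M=|\mathcal W|\ge2$ and $c\psi(m)\le\log M\le\psi(m)$. In the first case the upper bound follows from $M\le\binom m{k'}$.

Put $\eta=\min\{B^2,1/(64s\Gamma^2)\}$. For $w\in\mathcal W$, define $\theta^w$, supported in $J$, by
$$
\theta^w_v=w_v\sqrt{\frac{\eta\log M}{k'D_v}} .
$$
Since $D_v\ge\psi(h)\ge\log M$, we have $\theta^w\in\Theta_{B,k}$. Bounding KL by $\chi^2$ for each response and using (3),
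$$
\mathrm{KL}(\mathbb P_{\theta^w}\|\mathbb P_0)\le4\Gamma^2\|X\theta^w\|^2\le\tfrac1{16}\log M .
$$
By (5), the vectors $X\theta^w$ and $0$ have pairwise squared distances at least $\frac\eta4\log M$. Concavity gives $\psi(m)\ge\psi(h)/(8s)$, and Lemma A.2 completes the lower bound.

*Upper bound.* Let $\hat\mu$ minimize $\Phi$ over the vectors $X\theta$ with $\theta$ $k$-sparse and supported in $[h]$. Put $\mu^\circ=X\theta^\circ$ and $\Delta=\hat\mu-\mu^\circ$. Strong convexity and (1) give $\frac\gamma2\|\Delta\|^2\le\langle\varepsilon-b,\Delta\rangle$.

The vector $\Delta$ lies in one of at most $e^{\psi(h)}$ fixed subspaces, each of dimension at most $\psi(h)+1$. Their unit spheres have $1/2$-nets whose union $\mathcal N$ has size at most $e^{\psi(h)}5^{\psi(h)+1}$. Then
$$
\tfrac\gamma2\|\Delta\|\le2\max_{u\in\mathcal N}|\langle u,\varepsilon\rangle|+\|b\|.
$$
Now (1), (2), (4) and a union bound give $\mathbb E\|\hat\mu-\mu^*\|^2\le C_s\psi(h)$. ∎

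### A.2 Proof of Theorem 3.2

We choose small constants $\kappa\le B/6$ and $\eta\le1$, in that order, and then take $C_0$ large.

*The design.* Put $m_*=\min\{d,(kn)^{1/3}\}\ge C_0^{1/3}k$ and $g=\lfloor k/2\rfloor$. Let $m=qg$ be the largest multiple of $g$ not exceeding $m_*/2$. Then
$$
m\ge m_*/4,\qquad 2m\le d,\qquad m^3\le gn,\qquad m^2\le n/4 .
$$
The alternatives have features $0,e_1,\dots,e_d$. For $j\in[m]$, write $j'=m+j$.

Include each of the rows $e_j$ and $e_{j'}$ exactly $w=\lfloor\eta m\rfloor\ge\eta m/2$ times. Call these rows *light*. There are at most $n/2$ of them. Divide the remaining *heavy* rows as evenly as possible among the vectors $e_j-e_{j'}$, so that each appears at least $n/(4m)$ times.

*The parameter.* Put $a=B/\sqrt{8g}$ and $\chi_H=\sum_{j\in H}(e_j+e_{j'})$. Partition $[m]$ into groups $G_1,\dots,G_q$ of size $g$. Let $H_l$ minimize $R(\frac a2\chi_H)$ over $H\subseteq G_l$ with $|H|\ge g/2$, and call the minimum $r_l$. Label the groups so that $r_1$ is largest. Set $\theta^*=a\chi_{G_1}$, which is $k$-sparse and has norm $B/2$.

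Let $V_i$ be the derivative of the $i$th log-likelihood term with respect to $\langle x_i,\theta\rangle$, evaluated at $\theta^*$. The $V_i$ are independent, centered and bounded by a constant. For $\|\theta\|\le B$, the hypotheses on $F$ give
$$
0\le n\big(\mathcal L(\theta)-\mathcal L(\theta^*)\big)+\langle V,X(\theta-\theta^*)\rangle\le C\|X(\theta-\theta^*)\|^2. \tag{6}
$$

*A good event.* Let $\Pi$ project onto the vectors that are constant on each of the $3m$ classes of identical rows. By Markov's inequality, $\|\Pi V\|\le C\sqrt m$ with probability at least $3/4$.

On heavy rows $\langle x_i,\theta^*\rangle=0$, so $V_i=\pm2F'(0)$ with equal probabilities. Let $S_j$ be the sum of $V_i$ over the heavy rows of pair $j$. The Paley–Zygmund inequality gives $|S_j|\ge\gamma\sqrt{n/(4m)}$ with probability at least $3/16$, independently over $j$. The set $H=\bigcup_lH_l$ is deterministic and has at least $m/2$ elements. So for large $C_0$, with probability at least $3/4$, this bound holds for at least $m/16$ elements of $H$, and then
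$$
\sum_{j\in H}|S_j|\ge\gamma\sqrt{mn}/32 .
$$
Assume from now on that both events occur.

*A competitor that fits the noise.* Define
$$
u=\kappa\sqrt{m/n}\sum_{j\in H}\operatorname{sign}(S_j)(e_j-e_{j'}).
$$
The bounds on $m$ give $\|u\|\le B/2$ and $\kappa\sqrt{m/n}\le a/(2q)$. A convex sign-invariant function is nondecreasing in each $|\theta_v|$. Hence
$$
R(u)\le R\Big(\frac1q\sum_l\frac a2\chi_{H_l}\Big)\le r_1 .
$$
The light part of $X(u-\theta^*)$ has squared norm at most $wB^2$, and the heavy part has squared norm at most $4\kappa^2m$. By (6),
$$
n\big(\mathcal L(u)-\mathcal L(\theta^*)\big)\le-\frac{\gamma\kappa m}{16}+C\kappa^2m+C\sqrt{mw}+Cw\le-\frac{\gamma\kappa m}{32}, \tag{7}
$$
once $\kappa$ and then $\eta$ are small enough.

*Conclusion.* Fix $\beta\ge0$ and a minimizer $\hat\theta$, and put $\Delta=\hat\theta-\theta^*$.

Suppose that at least $g/2$ indices $j\in G_1$ have $\min\{\hat\theta_j,\hat\theta_{j'}\}\ge a/2$. Then $R(\hat\theta)\ge r_1\ge R(u)$, so optimality forces $\mathcal L(\hat\theta)\le\mathcal L(u)$. By (6) and (7), $\|\Pi V\|\|X\Delta\|\ge\gamma\kappa m/32$, and so $\|X\Delta\|^2\ge cm$.

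Otherwise more than $g/2$ coordinates of $\Delta$ exceed $a/2$ in absolute value. The light rows then give $\|X\Delta\|^2\ge wga^2/8=wB^2/64\ge cm$. ∎

### A.3 Proof of Theorem 3.3

Put $A=4sn^2L^2$, so that $\Lambda=\log(enA)$, and put $Q=74sk\Lambda$. Let $I\subseteq[n]$, and let $N$ be a seminorm on a subspace of $\mathbb R^I$. We use two definitions.

- $N$ is **$r$-sharp at $\mu$** if $N(\mu+x)-N(\mu)\ge\frac12N(x)-r\|x\|$ for all $x$.
- $N$ **controls** $M\in\mathbb R^{I\times n}$ **with $p$ tests** if there is a set $\mathcal T$ of at most $p$ vectors in the unit ball of $\mathbb R^n$ such that $|\langle My,x\rangle|\le N(x)\max_{u\in\mathcal T}|\langle u,y\rangle|$ for all $x,y$.

When seminorms on disjoint sets of rows are added, the values of $r^2$ add, and so do the numbers of tests.

Write $|x|_\ell=\sum_i\sqrt{\ell_i}|x_i|$. If each row $i$ of $M$ has squared norm at most $\ell_i$, then $|\cdot|_\ell$ controls $M$ with $|I|$ tests. If $\ell(\operatorname{supp}o)\le K$, Cauchy–Schwarz gives
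$$
|o+x|_\ell-|o|_\ell\ge|x|_\ell-2\sqrt K\|x\|. \tag{8}
$$

The next two lemmas are proved in Sections A.6 and A.7.

**Lemma A.3 (Splitting).** Let $Z\in\mathbb Z^{I\times d}$ have $\|Z\|_F^2\le A$, and let $t_i\ge0$. In polynomial time one can partition $I=I_1\cup I_2$ so that:

1. each $i\in I_1$ has leverage at most $t_i$ in the submatrix $Z_{I_1}$;
2. for every set $U$ of columns, the rows of $I_2$ supported in $U$ satisfy $\sum t_i\le\Lambda|U|$.

**Lemma A.4 (Adding outliers).** Let $K>0$ and $\alpha\ge1$. Let $\mathcal C\subseteq\mathbb R^I$ be a subspace whose projection $P'$ satisfies $P'_{ii}\le\ell_i/(64K)$. Given a seminorm $N'$ on $\mathcal C$, define
$$
N(x)=\inf_{y\in\mathcal C}\{\alpha|x-y|_\ell+N'(y)\}.
$$
If $N'$ is $2\alpha\sqrt K$-sharp at $y^*\in\mathcal C$ and $\ell(\operatorname{supp}o)\le K$, then $N$ is $6\alpha\sqrt K$-sharp at $y^*+o$.

If $|\cdot|_\ell$ and $N'$ both control $M$, then so does this $N$, with the union of their tests. This needs no condition on $P'$.

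**Proposition A.5.** Let $1\le j<s$, and let $Z\in\mathbb Z^{I\times d}$ be $j$-local with $\|Z\|_F^2\le A$. Let $\|M\|_{\rm op}\le1$, with row $i$ of $M$ having squared norm at most $\ell_i\le1$. Let $K\ge sk\Lambda$. Then there is a seminorm on $\mathbb R^I$ that controls $M$ with $(j+1)|I|$ tests and is $24\sqrt{KQ^{j-1}}$-sharp at every point
$$
Z\theta+o,\qquad\|\theta\|_0\le k,\quad\ell(\operatorname{supp}o)\le K .
$$

*Proof.* We use induction on $j$.

*Base case.* Let $j=1$. On the zero rows use $|\cdot|_\ell$. By (8) it is $2\sqrt t$-sharp, where $t$ is the weight of $\operatorname{supp}o$ on those rows.

For any other row, let $z_i$ denote its nonzero entry. Round $\max\{\ell_i,1/n\}$ up to the nearest number $\tilde\ell_i$ for which $\tilde\ell_i/z_i^2$ is a power of two. This ratio lies in $[1/(nA),1]$, so it takes at most $2\Lambda$ values. Group the rows by their column and this ratio.

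On a group $G$, let $u$ be the unit vector proportional to $(z_i)_{i\in G}$. Then $u_i^2=\tilde\ell_i/\tilde\ell(G)$. Define
$$
N_G(x)=\min_{a\in\mathbb R}\{|x-au|_{\tilde\ell}+|a|\}.
$$
This controls $M_G$ with $|G|+1\le2|G|$ tests.

The restriction of $Z\theta+o$ to $G$ is $a^*u+o_G$. Put $t=\tilde\ell(\operatorname{supp}o_G)+\mathbf 1\{a^*\ne0\}$. We check that $N_G$ is $12\sqrt t$-sharp at this point.

- If $t=0$, the point is $0$ and the claim is immediate.
- If $\tilde\ell(G)\le64t$, then $N_G(x)\le8\sqrt t\|x\|$, and the triangle inequality suffices.
- Otherwise $u_i^2\le\tilde\ell_i/(64t)$, and $au\mapsto|a|$ is $2\sqrt t$-sharp at $a^*u$. Lemma A.4 applies with $\alpha=1$ and budget $t$.

The values of $t$ sum to at most $2(K+1)+2k\Lambda\le4K$. So the sum of these seminorms is $24\sqrt K$-sharp.

*Inductive step.* Let $j\ge2$. Apply Lemma A.3 with $t_i=\ell_i/(64K)$, and put $r=24\sqrt{KQ^{j-2}}$.

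On $I_1$, let $\mathcal C=\operatorname{col}(Z_{I_1})$, with projection $P'$ and leverage scores $\ell'$. Lemma 2.2 gives a $(j-1)$-local matrix $Z'$ with
$$
Z_{I_1}\theta=Z'\theta+o',\qquad\ell'(\operatorname{supp}o')\le sk\le K .
$$
The matrix $P'M_{I_1}$ has operator norm at most $1$, and its row $i$ has squared norm at most $\ell'_i$. The induction hypothesis for $(Z',P'M_{I_1},\ell',K)$ therefore gives a seminorm $N'$ that is $r$-sharp at $Z_{I_1}\theta$. Its restriction to $\mathcal C$ controls $M_{I_1}$ with $j|I_1|$ tests.

Apply Lemma A.4 with $\alpha=12Q^{(j-2)/2}$. The resulting seminorm $N_1$ is $3r$-sharp at $Z_{I_1}\theta+o_{I_1}$ and controls $M_{I_1}$ with $(j+1)|I_1|$ tests.

On $I_2$, Lemma 2.2 applies to the weights $\ell$ with $\kappa=64K\Lambda$. It gives a $(j-1)$-local matrix $Z''$ with
$$
Z_{I_2}\theta+o_{I_2}=Z''\theta+o'',\qquad\ell(\operatorname{supp}o'')\le65sk\Lambda K .
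$$
The induction hypothesis for $(Z'',M_{I_2},\ell,65sk\Lambda K)$ gives a seminorm $N_2$ that is $r\sqrt{65sk\Lambda}$-sharp at this point and uses $j|I_2|$ tests.

Since $9+65sk\Lambda\le Q$, the sum $N_1+N_2$ has the required properties. ∎

*The estimator.* Put $q=\lceil\sqrt{sn}\rceil$, and obtain $Z$ by rounding the entries of $qX$ toward zero. Then $\|Z\|_F^2\le A$, and $\mu^\circ=Z\theta^*/q$ satisfies $\|\mu^\circ-\mu^*\|\le B$.

Let $P$ and $\ell$ be the projection and leverage scores of $Z$. Apply Lemma 2.2 to $Z$. Then apply Proposition A.5 to the peeled matrix, with $j=s-1$, $M=P$ and $K=sk\Lambda$. We obtain a seminorm $N$, not depending on $\theta^*$, that controls $P$ with $sn$ tests and is $r$-sharp at $\mu^\circ$, where $r^2\le8Q^{s-1}$.

Put $\beta^2=\frac12\log(2sn/\delta)$. Let $\hat\mu$ minimize
$$
\Phi(\mu)+2\beta N(\mu)\quad\text{over }\mu\in\operatorname{col}(Z)
$$
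to additive error $1$, and return $\hat\theta=X^+\hat\mu$. The recursion has $s-1$ levels. Each level partitions the rows and introduces at most $n$ auxiliary variables. So the program has $O(sn)$ variables, linear constraints and weighted absolute-value penalties.

*The error.* Put $\Delta=\hat\mu-\mu^\circ$. By (2), with probability at least $1-\delta$ every test satisfies $|\langle u,\varepsilon\rangle|\le\beta$. On this event $\langle\varepsilon,\Delta\rangle=\langle P\varepsilon,\Delta\rangle\le\beta N(\Delta)$. Strong convexity, (1) and sharpness give
$$
\tfrac\gamma2\|\Delta\|^2\le\langle\varepsilon-b,\Delta\rangle-2\beta\big(N(\hat\mu)-N(\mu^\circ)\big)+1\le(\Gamma B+2\beta r)\|\Delta\|+1 .
$$
Hence $\|\hat\mu-\mu^*\|^2\le C\beta^2Q^{s-1}$. ∎

### A.4 Proof of Theorem 3.4

The key estimate is the following lemma, proved in Section A.8.

**Lemma A.6 (Noise bound).** There is a random variable $W\ge0$ with $\mathbb EW\le3he^{-2\tau}$ such that, for all $x\in\mathbb R^n$,
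$$
\langle P\varepsilon,x\rangle^2\le5\|x\|^2\big(3\tau\pi(x)+W\big).
$$

*Running time.* Put $y=\mu-\nabla f(\mu)/\Gamma$. Minimizing $q_\mu$ amounts to minimizing $\frac\Gamma2\|\nu-y\|^2+\lambda\pi(\nu)$. Given the vector $a$ in the definition of $\pi$, the best $\nu_i$ is either $y_i$ or $(Z'a)_i$. The sets $R_v$ are disjoint, so it remains to minimize, separately for each $v$,
$$
\lambda\mathbf 1\{a_v\ne0\}+\sum_{i\in R_v}\min\big\{\tfrac\Gamma2(y_i-Z'_{iv}a_v)^2,\ \lambda\ell_i\big\}.
$$
The sum is piecewise quadratic in $a_v$ with at most $2|R_v|$ breakpoints, so the problem is solved exactly by sorting them.

The function $f$ is $\gamma$-strongly convex and $\Gamma$-smooth. Each step therefore decreases $f+\lambda\pi$ by more than $1$. This objective starts at $0$ and is at least $-\|\nabla f(0)\|^2/(2\gamma)\ge-n/(8\gamma)$. So there are at most $n/(8\gamma)$ steps.

*The error.* The penalty $\pi$ is subadditive and satisfies $\pi(tx)\le\pi(x)$ for all real $t$. Put $\mu^\circ=X\theta^\circ$ and $p=\pi(\mu^\circ)$. By Lemma 2.2, $p\le3\min\{k,h\}$.

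Write $\Delta=\hat\mu-\mu^\circ$, $G=\langle\nabla f(\hat\mu),\Delta\rangle$ and $t=\gamma/(4\Gamma)$. The stopping rule, applied to $\nu=(1-t)\hat\mu+t\mu^\circ$ and to $\nu=\mu^\circ$, gives
$$
G\le\tfrac{\Gamma t}2\|\Delta\|^2+\frac{\lambda p+1}t,\qquad
G+\lambda\pi(\hat\mu)\le\tfrac\Gamma2\|\Delta\|^2+\lambda p+1 .
$$
Averaging these with weights $1-t$ and $t$,
$$
G+t\lambda\pi(\hat\mu)\le\tfrac\gamma4\|\Delta\|^2+\frac{\lambda p+1}t. \tag{9}
$$

On the other hand, $\nabla f(\mu^\circ)=P(b-\varepsilon)$. Strong convexity, Lemma A.6 and the inequality $xy\le\frac\gamma4x^2+y^2/\gamma$ give
$$
G\ge\tfrac\gamma2\|\Delta\|^2-\frac{15\tau(\pi(\hat\mu)+p)+5W+\|b\|^2}\gamma. \tag{10}
$$
Since $t\lambda=15\tau/\gamma$, the terms in $\pi(\hat\mu)$ cancel between (9) and (10). Thus
$$
\|\Delta\|^2\le C(\tau p+W+\|b\|^2+1).
$$
Finally, $\tau p\le3\psi(h)$ and $\mathbb EW\le3\psi(h)$. By (1) and (4), both $\|b\|^2$ and $\|\mu^\circ-\mu^*\|^2$ are at most $C\psi(h)$. ∎

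### A.5 Proof of Lemma 2.2

Start with $U$ equal to the set of all columns. The rows supported in $U$ have weight at most $\kappa|U|$, and each meets at most $s$ columns. So for some $v\in U$, those among them that meet $v$ have weight at most $s\kappa$. Delete their entries in column $v$, remove $v$ from $U$, and repeat.

Every nonzero row loses exactly one entry. Each column of $Z-Z'$ has support of weight at most $s\kappa$, which proves the bound.

For the last claim, note that deleting rows can only increase the leverage of the remaining ones. The rows supported in $U$ form a matrix of rank at most $|U|$, and the leverage scores of that matrix sum to its rank. ∎

### A.6 Proof of Lemma A.3

Start with $I_1=I$. While some row $i$ has leverage greater than $t_i$ in $Z_{I_1}$, move it to $I_2$. This gives property 1.

Fix $U$ and consider only the rows supported in $U$. When such a row $i$ is moved, its leverage $\lambda_i$ among the surviving rows supported in $U$ is also greater than $t_i$. A move with $\lambda_i=1$ lowers their rank, so there are at most $|U|$ such moves.

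Let $G$ be the Gram matrix of the surviving rows together with those already moved with $\lambda_i=1$. The latter rows are linearly independent modulo the span of the survivors, so including them changes no survivor's leverage.

A move with $\lambda_i=1$ leaves $G$ unchanged. A move with $\lambda_i<1$ preserves the range of $G$. By the matrix determinant lemma, it multiplies the product of the nonzero eigenvalues of $G$ by $1-\lambda_i$.

This product is initially at most $A^{|U|}$. It is always a positive integer, because up to sign it is a coefficient of the characteristic polynomial of an integer matrix. Therefore
$$
\sum_{\lambda_i<1}\lambda_i\le-\sum_{\lambda_i<1}\log(1-\lambda_i)\le|U|\log A .
$$
Adding the other moves gives $\sum t_i\le|U|(1+\log A)\le\Lambda|U|$. ∎

### A.7 Proof of Lemma A.4

Fix $x$ and $y\in\mathcal C$, and put $w=x-y$. Since $y=P'x-P'w$ and $\|P'e_i\|=\sqrt{P'_{ii}}$,
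$$
\|y\|\le\|x\|+\frac{|w|_\ell}{8\sqrt K},\qquad\text{and so}\qquad\|w\|+\|y\|\le3\|x\|+\frac{|w|_\ell}{4\sqrt K}.
$$
We have $N(y^*+o)\le\alpha|o|_\ell+N'(y^*)$. By (8) and the sharpness of $N'$,
$$
\begin{aligned}
\alpha|o+w|_\ell+N'(y^*+y)-N(y^*+o)
&\ge\alpha|w|_\ell+\tfrac12N'(y)-2\alpha\sqrt K(\|w\|+\|y\|)\\
&\ge\tfrac12\big(\alpha|w|_\ell+N'(y)\big)-6\alpha\sqrt K\|x\|\\
&\ge\tfrac12N(x)-6\alpha\sqrt K\|x\|.
\end{aligned}
$$
The infimum of the left side over $y\in\mathcal C$ is $N(y^*+o+x)-N(y^*+o)$. ∎

### A.8 Proof of Lemma A.6

The difficulty is that the two terms in a representation $x=Z'a+o$ may nearly cancel. We replace it by a representation without cancellation.

Put $\xi=P\varepsilon$, and write $z_i=Z'_{iv}$ for $i\in R_v$. Order each $R_v$ by increasing $\ell_i/z_i^2$. For an integer $j\ge0$, let $H_{v,j}$ be the shortest prefix of weight at least $j$, or all of $R_v$ if there is none. Let $T_{v,j}=R_v\setminus H_{v,j}$.

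We have $\ell(H_{v,j})\le j+1$. Also, $T_{v,j}$ is nonempty for at most $\sum_v(1+\ell(R_v))\le2h$ pairs $(v,j)$. For each such pair, let $\zeta_{v,j}$ be the inner product of $\xi$ with the unit vector proportional to $(z_i)_{i\in T_{v,j}}$. For other pairs put $\zeta_{v,j}=0$. Define
$$
W=\sum_{v,j}(\zeta_{v,j}^2-\tau)_++\sum_i(\xi_i^2-\tau\ell_i)_+ .
$$
Row $i$ of $P$ has squared norm $\ell_i$, and $\sum_i\ell_i\le h$. Integrating (2) gives $\mathbb EW\le3he^{-2\tau}$.

Now write $x=Z'a+o$, with $E=\operatorname{supp}o$ and $\pi(x)=\|a\|_0+\ell(E)$. For $v\in\operatorname{supp}a$, take $j=\lceil\ell(E\cap R_v)\rceil$ and drop $j$ from the notation.

If $T_v$ is nonempty, then $\ell(H_v)\ge\ell(E\cap R_v)$, and so $\ell(T_v\cap E)\le\ell(H_v\setminus E)$. Let $\rho>0$ be the minimum of $\ell_i/z_i^2$ on $T_v$. By the ordering,
$$
\sum_{i\in T_v\cap E}z_i^2\le\frac{\ell(T_v\cap E)}\rho\le\frac{\ell(H_v\setminus E)}\rho\le\sum_{i\in H_v\setminus E}z_i^2 .
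$$
Since $x_i=a_vz_i$ on $R_v\setminus E$, it follows that $a_v^2\sum_{i\in T_v}z_i^2\le\sum_{i\in R_v}x_i^2$.

Let $u_i=a_vz_i$ for $i\in T_v$ and $v\in\operatorname{supp}a$, and let $u_i=0$ elsewhere. Then $\|u\|\le\|x\|$ and $\|x-u\|\le2\|x\|$. The vector $x-u$ is supported on $E'=E\cup\bigcup_vH_v$, and $\ell(E')\le2\pi(x)$. Two applications of Cauchy–Schwarz give
$$
|\langle\xi,x\rangle|\le\|x\|\Big(\sum_{v\in\operatorname{supp}a}\zeta_v^2\Big)^{1/2}+2\|x\|\Big(\sum_{i\in E'}\xi_i^2\Big)^{1/2}\le\|x\|\sqrt{5\big(3\tau\pi(x)+W\big)} .
$$
∎
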